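# A Logarithmic Step Size Threshold for Sparse Group Iterative Hard Thresholding with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PIHT-SGB, the method of Ye and Li for $\ell_0$ and $\ell_{2,0}$ regularized minimization over a box. We observe that its thresholding operator is in general not a proximal operator, and we ask whether the method converges nevertheless. The answer depends on the number $q$ of groups. Let $\tau$ be the step size and $L$ the smoothness constant, and fix the thresholds and the box of one group. If the nonzero bounds exceed the element-wise threshold and $\tau L\le c/\log q$, then for every convex loss the method reaches its final support after fewer than $5n$ coordinate switches and converges to a local minimizer. This order is optimal: for $\tau L\ge C/\log q$, the method started at the origin can cycle on a quadratic loss with condition number at most $2$. Without convexity, the critical order is $1/\sqrt q$. The convergence proof uses no descent function. It rests on a Rademacher–Menshov inequality for projected gradient sequences whose supports change arbitrarily.

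## 1 Introduction

Many recovery problems have solutions with few active groups and few active entries in each group. Hard thresholding is a popular way to enforce both kinds of sparsity, since one iteration costs little more than a gradient.

Let $G_1,\dots,G_q$ be a partition of $\{1,\dots,n\}$. The problem under study is
$$\min\ f(x)+\lambda\|x\|_0+\mu\|x\|_{2,0}\quad\text{s.t.}\quad x\in\Omega:=\{x\mid -l\le x\le u\}.\tag{1.1}$$
Here $l,u\in\mathbb R^n_+$, $\lambda>0$, $\mu\ge0$, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $\|x\|_{2,0}$ counts the nonzero groups.

### 1.1 Proximal Hard Thresholding

Blumensath and Davies [1] analyzed iterative hard thresholding, and Lu [2] extended it to (1.1) with $\mu=0$. Beck and Hallak [3] computed proximal mappings of group sparsity terms under constraints. Hu et al. [4] treated both penalties without a box, and Li, Bian and Toh [5] gave DC algorithms for (1.1).

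Ye and Li [6] proposed PIHT-SGB for (1.1). They identify its update with a proximal step [6, Theorem 2.3], and then deduce convergence for $\tau L<1$ from the sufficient decrease lemma [7]. However, the proof of the identification uses a projection inequality as an equality. The identification fails when some nonzero bound is too small (Proposition 2.1).

### 1.2 General Thresholding Operators

She [8] handled monotone scalar thresholding rules by constructing a penalty for each of them. Gribonval and Nikolova [9] characterized the operators that admit such a penalty. Liu and Barber [10] bounded the objective values attained by general sparsity operators, in terms of a condition number. Energy functions are also the classical tool for symmetric threshold networks [11]. To our knowledge, no existing result gives convergence of the iterates for a discontinuous, non-proximal operator like that of [6] with a general convex loss.

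We are led to ask: *for which step sizes does PIHT-SGB, as it is defined, converge?* Put
$$a=\sqrt{2\tau\lambda},\qquad b=\sqrt{2\tau\mu},\qquad \theta=\tau L.$$
The numbers $a,b$ and the box determine the operator. We fix them and seek the largest $\theta$ for which the support always stabilizes. For $q$ groups of size $w$ and the cube $[-u,u]^n$, the shape used in the experiments of [6], the answer is as follows.

| Size of the box | Convex $f$ | Smooth $f$ |
|---|---|---|
| $u^2>a^2+b^2$ (proximal case) | every $\theta<1$ | every $\theta<1$ |
| $a^2+b^2/w<u^2\le a^2+b^2$ | $\Theta(1/\log q)$ | $\Theta(1/\sqrt q)$ |
| $u^2\le a^2+b^2/w$ | the operator is zero | the operator is zero |

Our contributions are threefold. Firstly, we bound the oscillation of the gradient along projected gradient sequences with arbitrary support changes (Theorem 3.2). Secondly, we deduce convergence for a class of thresholding rules that contains PIHT-SGB (Theorem 3.4). Unlike the bounds in [2, 6], our bound on the number of support changes does not involve the initial objective gap. Thirdly, we construct matching examples (Theorems 4.1 and 4.2).

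The dyadic argument in Theorem 3.2 is that of Rademacher and Menshov, in the square variation form of Lewko and Lewko [12]. The new ingredient is Lemma 3.1, which takes the place of orthogonality. Our cycle uses the logarithmic growth of truncated Hilbert matrices [13], which Oswald [14] used to study the rate of SOR.

Section 2 describes the operator. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

**Notations.** We write $t_+=\max\{t,0\}$, $w=\max_i|G_i|$ and $D=\max_j(l_j+u_j)$. The projection onto $[-l_j,u_j]$ is $\Pi_j$, and $\triangle$ is the symmetric difference. For a sequence $\{x^k\}$, let $g^k=\tau\nabla f(x^k)$ and $s^k=x^k-g^k$. Time intervals consist of nonnegative integers.

## 2 Thresholding Operator and Solution Method

### 2.1 The method PIHT-SGB

Let $\gamma_j(t)=t^2-(t-\Pi_j(t))^2$.

**Algorithm 1** (PIHT-SGB [6]). Choose $x^0\in\Omega$ and iterate $x^{k+1}=T(s^k)$, where $T(s)$ is computed in two steps.

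1. Set $z_j=\Pi_j(s_j)$ if $\gamma_j(s_j)>a^2$, and $z_j=0$ otherwise.
2. For each group $G$, set $T(s)_G=z_G$ if $\|z_G\|^2>a^2\|z_G\|_0+b^2$, and $T(s)_G=0$ otherwise.

The following assumption is in force until Section 4.3, where we show that it cannot be dropped.

**Assumption A.** $\Omega\ne\{0\}$, and every nonzero bound $l_j$ or $u_j$ exceeds $a$.

### 2.2 Relation to the proximal operator

The method and its proximal counterpart belong to one class.

**Definition 1** (score rule). Let $\psi_j\ge0$ be nondecreasing on $[0,\infty)$ and nonincreasing on $(-\infty,0]$, with $\psi_j(t)=0$ whenever $|\Pi_j(t)|\le a$. The *score rule* maps $s$ to the vector whose entry $j\in G$ equals $\Pi_j(s_j)$ if
$$|\Pi_j(s_j)|>a\ \ \text{(element test)}\qquad\text{and}\qquad\sum_{i\in G}\psi_i(s_i)>b^2\ \ \text{(group test)},$$
and equals $0$ otherwise.

**Proposition 2.1.** *Let $p=\lambda\|\cdot\|_0+\mu\|\cdot\|_{2,0}+\delta_\Omega$, where $\delta_\Omega$ is the indicator function of $\Omega$.*

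*(i) $T$ is the score rule with $\psi_j=(\Pi_j^2-a^2)_+$.*

*(ii) The score rule with $\psi_j=(\gamma_j-a^2)_+$ is a selection of $\mathrm{Prox}_{\tau p}$.*

*(iii) $T$ is a selection of $\mathrm{Prox}_{\tau p}$ if and only if every nonzero bound exceeds $\sqrt{a^2+b^2}$.*

*Proof.* We have $\gamma_j(t)=\Pi_j(t)^2$ unless $t$ lies beyond a nonzero bound $c$. In that case $\gamma_j(t)=2|t|c-c^2>c^2>a^2$. So $\gamma_j(t)>a^2$ is equivalent to $|\Pi_j(t)|>a$, which gives (i).

On a group $G$, twice the proximal objective equals $\|s_G\|^2$ at $0$. At any other feasible point it is at least
$$\|s_G\|^2-\sum_{j\in G}(\gamma_j(s_j)-a^2)_++b^2,$$
with equality at $z_G$ if $z_G\ne0$. This gives (ii).

Suppose that all nonzero bounds exceed $\sqrt{a^2+b^2}$. Then the group scores in (i) and (ii) are either equal or both greater than $b^2$. Conversely, suppose that a bound satisfies $0<c\le\sqrt{a^2+b^2}$. Let $s$ have a single nonzero entry, far beyond this bound. Then $T(s)=0\notin\mathrm{Prox}_{\tau p}(s)$. ∎

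## 3 Convergence and Complexity Analysis

We first show that a given number of support changes can cause only a limited oscillation of the gradient. We then show that a score rule needs a definite oscillation to keep changing its support.

### 3.1 Projected gradient sequences with changing support

**Definition 2** (switched sequence). A *switched sequence* consists of points $x^k\in\Omega$ and index sets $S_k\supseteq\mathrm{supp}(x^k)$, $k\ge0$, such that $x^{k+1}_j=\Pi_j(s^k_j)$ for all $j\in S_{k+1}$. A *switch* is a pair $(j,k)$ with $j\in S_k\triangle S_{k+1}$.

In this subsection, $f$ is convex and $0<\theta\le1/2$. We consider a switched sequence with $m<\infty$ switches and fix $N\ge n+5m$. The sets $S_k$ are otherwise arbitrary. We use the Baillon–Haddad inequality [15], which for convex $f$ with $L$-Lipschitz gradient reads
$$\|g^{k'}-g^k\|^2\le\theta\,\langle g^{k'}-g^k,\ x^{k'}-x^k\rangle.\tag{3.1}$$

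The next lemma compares the sequence with a delayed copy of itself.

**Lemma 3.1.** *For every integer $h\ge1$ and every finite time interval $I$, the sum $E=\sum_{k\in I}\|g^{k+h}-g^k\|^2$ satisfies*

*(i) $E\le2\theta D^2N+2\theta^2D^2X$, where $X=\sum_{k\in I}|S_k\triangle S_{k+h}|$;*

*(ii) $E\le2\theta^2D^2Nh$.*

*Proof.* Put $\delta^k=x^{k+h}-x^k$ and $e^k=g^{k+h}-g^k$. Then $|\delta_j^k|\le D$, and (3.1) gives
$$E\le\theta\sum_{k\in I}\sum_je_j^k\delta_j^k.\tag{3.2}$$
Call a pair $(j,k)$ with $k\in I$

- a *break* if $(j,k)$ or $(j,k+h)$ is a switch;
- *mixed* if $j\in S_k\triangle S_{k+h}$;
- *regular* if it is neither.

There are at most $2m$ breaks, and there are $X\le mh$ mixed pairs. For fixed $j$, an interval without breaks is entirely mixed or entirely regular. So the regular pairs form at most $n+2m$ maximal intervals, which we call *stretches*.

At a regular pair, $j$ lies in all or in none of $S_k,S_{k+1},S_{k+h},S_{k+h+1}$. Since $\Pi_j$ is nondecreasing and nonexpansive, in both cases
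$$\delta_j^{k+1}\ \text{lies between}\ 0\ \text{and}\ \delta_j^k-e_j^k.\tag{3.3}$$
Hence $2e_j^k\delta_j^k\le(\delta_j^k)^2-(\delta_j^{k+1})^2+(e_j^k)^2$. On any subinterval $[k_0,k_1]$ of a stretch, this yields
$$\sum_{k=k_0}^{k_1}e_j^k\delta_j^k\le\tfrac12(\delta_j^{k_0})^2+\tfrac12\sum_{k=k_0}^{k_1}(e_j^k)^2.\tag{3.4}$$

(i) Apply (3.4) to the stretches and the Cauchy–Schwarz inequality to the other pairs. By (3.2) and $\theta\le1/2$,
$$\tfrac34E\le\tfrac12\theta D^2N+\theta D\sqrt{(2m+X)E}\le\tfrac12\theta D^2N+\tfrac14E+\theta^2D^2(2m+X).$$
Since $4\theta m\le N$, this proves (i).

(ii) The *head* of a stretch is its longest initial segment on which $\delta_j^k$ is nonzero and of constant sign. The rest is its *tail*. On a head $[k_0,k_1]$, telescoping gives
$$\sum_{k=k_0}^{k_1}(\delta_j^k)^2\le D\Big|\sum_{k=k_0}^{k_1}\delta_j^k\Big|=D\Big|\sum_{i=0}^{h-1}\big(x_j^{k_1+1+i}-x_j^{k_0+i}\big)\Big|\le hD^2.$$
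So the sum of $(\delta_j^k)^2$ over all pairs outside the tails is at most
$$D^2\big(h(n+2m)+2m+mh\big)\le D^2Nh.$$

Let a tail start at time $k$. Either $\delta_j^k=0$, or $k-1$ lies in the head and $\delta_j^{k-1}\delta_j^k<0$. In the second case, (3.3) gives $|\delta_j^k|\le|e_j^{k-1}|$. By (3.4), all tails together contribute at most $E/2$ to the double sum in (3.2). Therefore $\frac34E\le\theta D\sqrt{NhE}$, which implies (ii). ∎

We now allow each coordinate to be observed at its own times. The bound below does not depend on the time horizon or on the conditioning of $f$.

**Theorem 3.2.** *Let $(j_\nu,k_\nu,k'_\nu)$, $1\le\nu\le M$, be triples with $k_\nu<k_\nu'$ and $M\le N$. Suppose that the intervals $[k_\nu,k'_\nu)$ belonging to the same coordinate are disjoint. Then*
$$\Big(\sum_{\nu=1}^M\big|g_{j_\nu}^{k'_\nu}-g_{j_\nu}^{k_\nu}\big|^2\Big)^{1/2}\le9\,\theta D\sqrt N\,\log_2\frac{4N}{\theta}.$$

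*Proof.* Let $H$ be the power of two with $N/\theta\le H<2N/\theta$, and let $U$ be uniformly distributed on $\{0,\dots,H-1\}$. Let $t_0<t_1<\cdots$ be the nonnegative multiples of $H$ in
$$\bigcup_\nu\ (k_\nu-H,\,k_\nu+H)\cup(k'_\nu-2H,\,k'_\nu].$$
There are at most $4N$ of them, and they do not depend on $U$. We use two kinds of cells.

- For $1\le2^i<H$, the *fine cells* of level $i$ are the intervals $[k,k+2^i)$ with $k\ge0$ and $k\equiv U\pmod{2^i}$.
- For $1\le2^i<4N$, the *coarse cells* of level $i$ are the intervals $[U+t_{d2^i},\,U+t_{(d+1)2^i})$, for all integers $d\ge0$ for which they are defined.

The total number $\Lambda$ of fine and coarse levels satisfies
$$\Lambda\le\log_2(2N/\theta)+\log_2(8N)\le2\log_2(4N/\theta).$$

Each $[k_\nu,k_\nu')$ is a disjoint union of cells, with at most two from each level. If $[k_\nu,k'_\nu]$ misses $U+H\mathbb Z$, this is the usual dyadic decomposition. Otherwise, its first and last points in $U+H\mathbb Z$ have the form $U+t_d$ and $U+t_{d'}$. Decompose the index interval $[d,d')$ dyadically. Each of the two remaining pieces needs at most one fine cell per level.

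For a fixed coordinate, no cell is used twice. The Cauchy–Schwarz inequality therefore gives
$$\sum_\nu\big|g_{j_\nu}^{k'_\nu}-g_{j_\nu}^{k_\nu}\big|^2\le2\Lambda\sum_{\text{cells }[k,k')}\|g^{k'}-g^k\|^2.\tag{3.5}$$

Take expectations over $U$. By Lemma 3.1(ii), a fine level contributes
$$2^{-i}\sum_{k\ge0}\|g^{k+2^i}-g^k\|^2\le2\theta^2D^2N$$
to the sum over cells. For a coarse cell $[U+t,U+t')$, Lemma 3.1(i) with $I=[t,t+H)$ and $h=t'-t$ gives
$$\mathbb E\|g^{U+t'}-g^{U+t}\|^2\le2\theta^2D^2\big(1+\mathbb E|S_{U+t}\triangle S_{U+t'}|\big).$$
A coarse level has at most $4N$ cells, and they are disjoint. It thus contributes at most $2\theta^2D^2(4N+m)\le9\theta^2D^2N$. So the left side of (3.5) is at most $18\Lambda^2\theta^2D^2N$, and the result follows. ∎

### 3.2 Convergence of score rules

The iterates of a score rule form a switched sequence with $S_k=\mathrm{supp}(x^k)$. A *visit* is a triple $(j,k_0,k_1)$ with $k_0<k_1$ such that
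$$x_j^{k_0}=x_j^{k_1+1}=0\qquad\text{and}\qquad x_j^k\ne0\ \text{ for }k_0<k\le k_1.$$
It is *calm* if $|g_j^k-g_j^{k_0}|\le a$ for all $k_0<k\le k_1$. The following lemma does not need convexity.

**Lemma 3.3.** *Let $\{x^k\}$ be generated by a score rule. Suppose that there are $m$ switches $(j,k)$ with $k<K$, and $M$ non-calm visits with $k_1<K$. Then $m\le4n+4wM$.*

*Proof.* Consider a calm visit. By symmetry, assume $s_j^{k_0}=-g_j^{k_0}>a$. Induction on $k\in(k_0,k_1]$ gives
$$x_j^k=\Pi_j(s_j^{k-1})\ge\Pi_j(s_j^{k_0})>a,\qquad s_j^k=x_j^k-g_j^k>a-(g_j^{k_0}+a)=s_j^{k_0}.$$
So $j$ passes the element test at time $k_1$, and
$$\psi_j(s_j^{k_1})\ge\psi_j(s_j^{k_0}).\tag{3.6}$$
A calm visit must therefore end in a *shutdown* of its group $G$, meaning $x_G^{k_1}\neq0=x_G^{k_1+1}$.

Now take a shutdown of $G$ at time $k_1$ that is not the first shutdown of $G$. Let $k_0<k_1$ be the last time with $x_G^{k_0}=0$. The group test is passed at $k_0$. Each $j\in G$ with $\psi_j(s_j^{k_0})>0$ starts a visit at $k_0$ that ends no later than $k_1$. If all these visits were calm, they would all end at $k_1$. By (3.6), these coordinates would then pass both tests at $k_1$, a contradiction.

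Thus every shutdown, except the first of each group, has its own non-calm visit. A shutdown of $G$ ends at most $|G|$ visits, so at most $n+wM$ calm visits have $k_1<K$. Each visit accounts for two switches, and each coordinate has at most two further switches before time $K$. Hence
$$m\le2(n+wM+M)+2n\le4n+4wM.\qquad∎$$

We can now prove the main convergence result.

**Theorem 3.4.** *Let $f$ be convex and*
$$\tau L\le\frac{10^{-4}\,a}{D\sqrt w\,\ln(2nD/a)}.\tag{3.7}$$
*Let $\{x^k\}$ be generated from any $x^0\in\Omega$ by PIHT-SGB, or by any other score rule.*

*(i) The total number of switches is less than $5n$.*

*(ii) The sequence converges to a local minimizer $x^*$ of (1.1), and $\mathrm{supp}(x^k)=\mathrm{supp}(x^*)$ for all large $k$.*

*Proof.* (i) By enlarging $L$, assume equality in (3.7). Since $D>a$, we have $\theta<1/2$. Using $w\le n$, we also have $124n/\theta\le2^{21}(2nD/a)^3$, so
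$$\log_2(124n/\theta)\le35\ln(2nD/a).$$

Suppose that there are at least $5n$ switches. Each step has at most $n$, so for some $K$ the number $m$ of switches with $k<K$ satisfies $5n\le m<6n$. By Lemma 3.3, the number $M$ of non-calm visits with $k_1<K$ satisfies $n/(4w)\le M\le m$. Each of them supplies a triple $(j,k_0,k)$ with $k\le k_1$ and $|g_j^k-g_j^{k_0}|>a$. These triples satisfy the disjointness condition of Theorem 3.2.

Continue $x^0,\dots,x^K$ as a switched sequence with $S_k=S_K$ for $k\ge K$. It has exactly $m$ switches. Theorem 3.2 with $N=31n$ gives
$$a\sqrt{\frac n{4w}}\le9\theta D\sqrt{31n}\cdot35\ln\frac{2nD}a.$$
By (3.7), this implies $1\le630\sqrt{31}\cdot10^{-4}<0.36$, a contradiction.

(ii) By (i), the support is eventually a fixed set $S$. From then on, the iteration is the projected gradient method on $\Omega_S=\{x\in\Omega\mid\mathrm{supp}(x)\subseteq S\}$. For convex $f$ and $\tau L<1$, this method converges to a minimizer $x^*$ of $f$ on $\Omega_S$ [2, Theorem 2.2]. The element test gives $|x_j^*|\ge a$ for $j\in S$, so $\mathrm{supp}(x^*)=S$.

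A feasible point near $x^*$ has support containing $S$. If its support equals $S$, its objective value is at least that of $x^*$. Otherwise its penalty is larger by at least $\lambda$, which outweighs the change in $f$ by continuity. ∎

## 4 Sharpness Results

In Sections 4.1 and 4.2, the groups are numbered $0,\dots,q-1$, and all have the same box $\prod_{j=1}^w[-l_j,u_j]$.

**Assumption B.** For some $1\le r<w$, we have $u_1,\dots,u_{r+1}>a$ and
$$\sum_{j\le r}(u_j^2-a^2)\le b^2<\sum_{j\le r+1}(u_j^2-a^2).$$

For symmetric or nonnegative boxes with $a<u_1\le\dots\le u_w$, this assumption fails only when $T$ is proximal or identically zero. Define
$$R^2=\sum_{j\le r}u_j^2,\qquad\rho^2=(r+1)a^2+b^2-R^2,\qquad v=u_{r+1},$$
so that $a\le\rho<v$.

In each group, call the first $r$ coordinates *carriers* and coordinate $r+1$ the *gate*. Suppose that the input of a group satisfies $s_j>u_j$ for $j\le r$, $s_{r+1}\ge-\rho$, and $|s_j|<a$ for $j>r+1$. Proposition 2.1(i) then gives
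$$T(s)_G=\begin{cases}(u_1,\dots,u_r,\min\{v,s_{r+1}\},0,\dots,0),&s_{r+1}>\rho\quad(\text{the group is \emph{on}}),\\0,&s_{r+1}\le\rho\quad(\text{the group is \emph{off}}).\end{cases}\tag{4.1}$$

Let $y_i$ be the gate of group $i$, and let $c_i=R^{-1}\sum_{j\le r}u_jx_{i,j}$, where $x_{i,j}$ is entry $j$ of group $i$. These $2q$ linear forms are orthonormal. We have $c_i=R$ when group $i$ is on. Each function $\tau f$ below contains a term $-\Gamma\sum_ic_i$, with $\Gamma$ so large that the carrier inputs exceed their bounds everywhere on $\Omega$. This term does not affect $L$.

### 4.1 Convex losses

In the following example, the groups turn on one by one and then turn off in the same order.

**Theorem 4.1.** *Let Assumption B hold, let $q\ge(121v/\rho)^4$, and let*
$$\frac{4\pi\rho}{R\ln q}\le\theta\le1.$$
*There is a quadratic $f$ with $\frac\theta2I\preceq\tau\nabla^2f\preceq\theta I$ for which PIHT-SGB, started at $x^0=0$, is periodic with least period $2q$. The same periodicity holds for every sufficiently $C^1$-close loss.*

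*Proof.* **Step 1: an orthogonal matrix.** For $d\in\mathbb Z$, let
$$\kappa(d)=\frac1{q\sin(\pi(d-\frac12)/q)}=\frac{-\mathrm i}q\sum_{k=0}^{q-1}e^{\mathrm i\pi(2k+1)(d-1/2)/q},$$
and let $Q=(\kappa(i-j))_{0\le i,j<q}$. By the second expression, the $q$ orthogonal vectors $(e^{\mathrm i\pi(2k+1)j/q})_j$ are eigenvectors of $Q$ with eigenvalues of modulus one. So $Q$ is orthogonal.

Put $P(d)=\frac12\sum_{k=1}^q\kappa(k-d)$. The identities $\kappa(d+q)=-\kappa(d)=\kappa(1-d)$ give
$$P(-d)=P(d),\qquad P(d+q)=-P(d),\qquad P(d+1)-P(d)=\kappa(-d).$$
In particular, $P$ is strictly decreasing on $[0,q]$. The bounds $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$ give
$$P(0)\ge\sum_{k=1}^{\lfloor q/2\rfloor}\frac1{\pi(k-\frac12)}\ge\frac{\ln q}\pi,\qquad P(0)-P(d)\le\sum_{k=1}^d\frac1{2k-1}\quad(0\le d\le q/2).\tag{4.2}$$

Let $\bar P=(P(0)+P(1))/2$ and $\eta_1=\rho/P(0)$. For $0\le\eta\le\eta_1$, define
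$$\varphi(d)=\rho+\eta\,(P(d)-\bar P).$$
If $\eta>0$, then
$$\varphi(0)>\rho,\qquad|\varphi(d)|<\rho\quad\text{for }d\not\equiv0\pmod{2q}.\tag{4.3}$$

**Step 2: the motion of one gate.** Let $\alpha=1-3\theta/4$, $Y_0=0$, and
$$Y_{d+1}=\min\{v,\ \alpha Y_d+\varphi(d)\},\qquad0\le d\le q.$$
We claim that, for some $\eta\in(0,\eta_1)$,
$$Y_1,\dots,Y_q>\rho>Y_{q+1}>0.\tag{4.4}$$

For $\eta=0$ we have $\varphi\equiv\rho$, so $Y_{q+1}>\rho$. Next take $\eta=\eta_1$, and put $J=\lceil2v/\rho\rceil$. Since $2J\le6v/\rho$, the bound on $q$ gives $J\le q/2$ and $P(0)\ge3+\ln(2J)$. For $0\le d<J$, (4.2) then gives
$$P(d)+\bar P\ge2P(0)-\tfrac32-\tfrac12\ln(2J)\ge\tfrac32P(0).$$
Hence $\varphi(q-d)=\rho-\eta_1(P(d)+\bar P)\le-\rho/2$. So in each of the last $J$ steps, $(Y_{d+1})_+\le((Y_d)_+-\rho/2)_+$. As $Y_d\le v$ always, we obtain $Y_{q+1}\le0$.

By continuity, there is a largest $\eta_*\in(0,\eta_1)$ with $Y_{q+1}=\rho$. At $\eta_*$ we have $Y_1>\rho$. Suppose that $d\in[2,q]$ is the first index with $Y_d\le\rho$. Then $Y_d<Y_{d-1}$. Since $\varphi$ is strictly decreasing on $[0,q]$, induction gives $Y_d>Y_{d+1}>\dots>Y_{q+1}$, which contradicts $Y_{q+1}=\rho$. So $Y_1,\dots,Y_q>\rho$ at $\eta_*$, and any slightly larger $\eta$ satisfies (4.4).

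**Step 3: the loss.** With this $\eta$, let $\beta_i=\varphi(-i)$ and
$$\tau f(x)=\frac{3\theta}8\|x\|^2-\frac\eta R\langle y,Qc\rangle-\langle\beta,y\rangle-\Gamma\sum_ic_i.$$
The Hessian of the second term has norm $\eta/R\le\pi\rho/(R\ln q)\le\theta/4$. This gives the stated bounds on $\nabla^2f$.

We show by induction that, for $0\le t\le2q$, group $i$ of $x^t$ is on with gate $Y_{t-i}$ if $1\le t-i\le q$, and is off otherwise. Let $\sigma^t\in\{0,1\}^q$ record this pattern, so that $\sigma^0=0$. From $t$ to $t+1$, the pattern turns on group $t$ if $t<q$, and turns off group $t-q$ otherwise. In both cases $(Q\sigma^t)_i$ changes by $\kappa(i-t)$. Therefore
$$(Q\sigma^t)_i=P(t-i)-P(-i).$$

Assume the claim at a time $t<2q$, and put $d=t-i\in(-q,2q)$. The coordinates after the gates have input $0$. The gate of group $i$ has input
$$\alpha y_i+\eta(Q\sigma^t)_i+\beta_i=\alpha y_i+\varphi(d).$$
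We apply (4.1), (4.3) and (4.4) in three cases.

- If $d<0$ or $d>q$, the input is $\varphi(d)\in(-\rho,\rho)$, and the group stays off.
- If $0\le d<q$, the group is on at time $t+1$ with gate $Y_{d+1}$.
- If $d=q$, the input is $Y_{q+1}\in(0,\rho)$, and the group turns off.

This completes the induction. So $x^{2q}=0$ is the first return to the origin.

All conditions used in (4.1) hold strictly. Thus $T$ is continuous at $s^0,\dots,s^{2q-1}$ and vanishes near $s^{2q-1}$. This proves the last assertion. ∎

In particular, the convergence statement [6, Theorem 3.1] does not hold for all $\tau L<1$. By Proposition 2.1(iii), it is unaffected when all nonzero bounds exceed $\sqrt{2\tau(\lambda+\mu)}$.

### 4.2 Nonconvex losses and the critical step size

Without convexity, the logarithm is replaced by a square root.

**Theorem 4.2.** *(i) If $\theta\le a/(D\sqrt n)$, then every score rule makes at most $4n$ switches, whether or not $f$ is convex.*

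*(ii) Let Assumption B hold for a fixed group box. For all large $q$, there are a quadratic $f$ with $\tau L=O(q^{-1/2})$ and a point $x^0\in\Omega$ from which PIHT-SGB changes its support infinitely often.*

*Proof.* (i) We have $\|g^k-g^{k_0}\|\le\theta D\sqrt n\le a$, so all visits are calm. Apply Lemma 3.3.

(ii) Let $A=5\rho/(v-\rho)$ and
$$\zeta=A\Big(\frac1{q-1}\sum_{i\ge1}y_i-\frac{\rho+v}2\Big),\qquad\tau f=-\zeta\Big(y_0+v-\frac{3v}Rc_0\Big)-\Gamma\sum_ic_i.$$
Then $\|\tau\nabla^2f\|=A\sqrt{1+9v^2/R^2}/\sqrt{q-1}$. Put $\epsilon=A^2v/(q-1)$ and $J=\lceil2v/\rho\rceil$, and take $q$ so large that $2\epsilon(J+1)\le\rho/2$.

Start with group $0$ off and all other groups on with gates $(\rho+v)/2$, so that $\zeta=0$. These other gates remain equal to each other. They lie in $(\rho,v)$, and so are neither clipped nor thresholded, as long as $\zeta$ stays in $[-\rho,2\rho]$. The gate of group $0$ has input $y_0+\zeta$.

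While group $0$ is off, $\zeta$ increases by $\epsilon$ per step. The group turns on once $\zeta>\rho$, and just afterwards $\zeta\le\rho+2\epsilon\le2\rho$.

While group $0$ is on, $\zeta$ decreases by between $\epsilon$ and $2\epsilon$ per step. The group can turn off only when $\zeta<0$. Once $\zeta\le-\rho/2$, it does so within $J$ steps. At that moment $-\rho\le\zeta<0$, and the two phases repeat forever. ∎

Fix $a$, $b$ and the box of one group. Let $\theta_q^{\rm cvx}$ be the supremum of all $\theta\le1$ such that the support of PIHT-SGB stabilizes for every $x^0$ and every convex $f$ with $\tau L\le\theta$. Define $\theta_q^{\rm all}$ in the same way without convexity.

**Corollary 4.3.** *Under Assumptions A and B,*
$$\theta_q^{\rm cvx}=\Theta(1/\log q),\qquad\theta_q^{\rm all}=\Theta(1/\sqrt q).$$
*Moreover, let $\Omega=[-u,u]^n$, $w\ge2$, $b^2=(w-1)(u^2-a^2)$ and $q\ge\max\{w,(121u/a)^4\}$. Then*
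$$10^{-5}\,\frac a{u\sqrt w\,\ln q}\le\theta_q^{\rm cvx}\le18\,\frac a{u\sqrt w\,\ln q}.$$

*Proof.* Combine Theorems 3.4, 4.1 and 4.2. In the special case, $\rho=a$, $v=u$, $R=u\sqrt{w-1}$, $D=2u$ and $\ln(2nD/a)\le3\ln q$. ∎

So condition (3.7) also has the optimal dependence on $a$, $D$ and $w$ when $q$ is large.

### 4.3 Small bounds

Without Assumption A, there may be no safe $\theta>0$, even for one group of two variables. Let $\Omega=[0,u_1]\times[0,u_2]$ with
$$0<u_2<a,\qquad a^2+b^2<u_1^2\le2a^2+b^2-u_2^2.$$
For any $\theta>0$ and large $\Gamma$, take
$$\tau f(x)=\frac{3\theta}8\|x\|^2-\frac\theta4x_1x_2-\Gamma x_1-\frac{a^2+u_2^2}{2u_2}\,x_2.$$
The Hessian of $\tau f$ has eigenvalues $\theta/2$ and $\theta$. At $x=0$ we have $\gamma_2(s_2)=a^2$, so $z=(u_1,0)$ and the group is kept. At $x=(u_1,0)$ we have $\gamma_2(s_2)>a^2$, so $z=(u_1,u_2)$ and the group is discarded. Algorithm 1 thus alternates between these two points.

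## 5 Conclusion

PIHT-SGB is in general not a proximal gradient method, but under Assumption A it still converges for convex losses when $\tau L$ is at most a constant multiple of $1/\log q$. This order is sharp, and it drops to $1/\sqrt q$ without convexity. The logarithmic restriction can be avoided by using the score in Proposition 2.1(ii), which restores descent for all $\tau L<1$. Theorem 3.2 makes no assumption on how supports are chosen, so it applies to other selection rules as well. We have not determined the best constant in Corollary 4.3.

## References

[1] T. Blumensath, M. E. Davies. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* 14 (2008).

[2] Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.* 147 (2014).

[3] A. Beck, N. Hallak. Optimization problems involving group sparsity terms. *Math. Program.* 178 (2019).

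[4] Y. Hu, J. Lu, X. Yang, K. Zhang. Iterative mix thresholding algorithm with continuation technique for mix sparse optimization and application. *J. Global Optim.* (2025).

[5] W. Li, W. Bian, K.-C. Toh. DC algorithms for a class of sparse group $\ell_0$ regularized optimization problems. arXiv:2109.05251.

[6] Y. Ye, Q. Li. Proximal iterative hard thresholding algorithm for sparse group $\ell_0$-regularized optimization with box constraints. arXiv:2506.00196.

[7] J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014).

[8] Y. She. Thresholding-based iterative selection procedures for model selection and shrinkage. *Electron. J. Stat.* 3 (2009).

[9] R. Gribonval, M. Nikolova. A characterization of proximity operators. arXiv:1807.04014.

[10] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

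[11] E. Goles-Chacc, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.* 12 (1985).

[12] A. Lewko, M. Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. arXiv:1106.0871.

[13] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34 (1970).

[14] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing* 52 (1994).

[15] J.-B. Baillon, G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26 (1977).
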